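# Orthogonality of location and dispersion in regression with asymmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A location-dispersion regression model is built from an equivariant location functional and an equivariant dispersion functional. The usual pairs, such as the mean and the standard deviation, have uncorrelated influence functions under symmetric errors, but not in general. We ask whether some pair is orthogonal in this sense at every error law. We consider laws with a finite fourth moment and a positive, locally Hölder density, and functionals that are continuous and pathwise differentiable on this class.

We show that no dispersion functional is orthogonal to the mean or to any quantile, whereas exactly one location functional is orthogonal to the standard deviation. It is the limit of the steepest descent of the variance, and is computed from a scalar differential equation. It extends to all distributions and has breakdown point 1/2. On the above class its influence function is bounded, and its sample version is root-$n$ normal and asymptotically independent of the sample variance. Its efficiency at the normal law is $1/(4\log 2)$. For vector responses, no affine equivariant location functional is orthogonal to the covariance matrix.

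**Key words:** Asymptotic independence; Breakdown point; Dispersion function; Influence function; Location functional; Parameter orthogonality.

## 1 Introduction

Regression data are often summarized by a centre and a spread at each value of the covariate. Van Keilegom and Wang (2008) formalized this in the model

$$Y=m(X)+\sigma(X)\varepsilon,\qquad m(x)=T(F(\cdot|x)),\quad \sigma(x)=S(F(\cdot|x)),\tag{1.1}$$

where $F(\cdot|x)$ is the conditional law of $Y$ and the functionals $T$ and $S$ satisfy

$$T(F_{aY+b})=aT(F_Y)+b,\qquad S(F_{aY+b})=aS(F_Y)\qquad(a>0,\ b\in\mathbb R).\tag{1.2}$$

They gave $m$ and $\sigma$ semiparametric forms and studied how the estimation of $m$ affects their estimator of the dispersion parameter. For the mean and the standard deviation, it leaves no trace in the limit law. For the median and the median absolute deviation, it adds a term that disappears under symmetry.

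Even the first pair does not separate location from dispersion. With skewed errors the sample mean and variance are correlated, and a model for either function changes the information available about the other (Section 2.2). Since (1.1) leaves the pair free, one may ask whether a better choice removes this interaction. Call $T$ and $S$ *orthogonal* if their influence functions are uncorrelated at every error law. Does an orthogonal pair exist?

The positive results known to us restrict the law. Exact independence of the sample mean and variance characterizes normality (Lukacs, 1942). Location and dispersion estimators are asymptotically independent under symmetry; see Huber (1981), Falk (1997) and Labouriau (2026). Bräutigam and Kratz (2019) computed the correlations between sample quantiles and the standard dispersion estimators without symmetry. Orthogonal parameters in parametric families were constructed by Cox and Reid (1987), and for skew families by Jones and Anaya-Izquierdo (2011). The closest nonparametric result is due to Huang and Rathouz (2017). They showed that, in an exponential tilt model, the mean is orthogonal to the unspecified reference distribution. That distribution, however, is not a dispersion parameter in the sense of (1.2).

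The obvious repair does not settle the question. At a given $F$, the functional $T-kS$ is uncorrelated with $S$ for a suitable constant $k$. But $k$ depends on $F$, and once it is treated as a functional, its own influence function enters the correlation.

We answer the question for continuous, pathwise differentiable functionals on the laws with a finite fourth moment and a positive, locally Hölder density. The answer is negative for mean and quantile regression, whatever dispersion functional is used. It is positive if one starts from the standard deviation, which has exactly one orthogonal location functional $T^*$. Although it is determined by the variance, $T^*$ is robust: it has a bounded influence function and breakdown point 1/2. Its sample version is asymptotically independent of the sample variance, and the same holds for local regression estimators under a Lipschitz condition in $x$. The construction has no analogue for the covariance matrix of a vector response.

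Our starting point is that a functional orthogonal to $S$ is constant along the gradient curves of $S$. This is the nonparametric form of the differential equation of Cox and Reid (1987). For the variance, these curves are the stochastic localization process of Eldan (2013), in the version of Lee and Vempala (2017), with the Brownian motion removed. After a change of time one obtains the "high-density ODE" that Karczewski, Heinonen and Garg (2025) use for image generation. It is also a continuous relative of annealed mean shift (Shen, Brooks and van den Hengel, 2007). To our knowledge, its characterization by orthogonality and its sampling theory are new.

Section 2 gives the definitions and constructs $T^*$. The results are stated in Section 3 and illustrated in Section 4, and Section 5 lists what remains open. The Appendix contains the proofs.

## 2 Orthogonal location and dispersion functionals

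### 2.1 Regular functionals

Let $\mathcal F$ be the class of distributions on $\mathbb R$ with a finite fourth moment and a positive, locally Hölder continuous density. Location functionals $T:\mathcal F\to\mathbb R$ and dispersion functionals $S:\mathcal F\to(0,\infty)$ are those satisfying (1.2).

A family $(F_\epsilon)_{\epsilon\ge0}$ in $\mathcal F$ is a *path* through $F=F_0$ with *score* $\ell$ if $dF_\epsilon/dF=1+\epsilon\ell+o(\epsilon)$ in $L^2(F)$. A functional $R$ is *regular* if the following hold at every $F\in\mathcal F$.

**(R1)** $R(F_k)\to R(F)$ whenever $F_k\in\mathcal F$ and $\int(1+y^4)\,|dF_k-dF|\to0$.

**(R2)** There is a function $\psi_R=\psi_R(\cdot;F)\in L^2(F)$ with mean zero, the influence function, such that $R(F_\epsilon)=R(F)+\epsilon\int\psi_R\,\ell\,dF+o(\epsilon)$ along every path.

The mean, the quantiles and the mean and median absolute deviations are regular. So is the standard deviation, whose influence function is $\psi_{\rm sd}(y)=\{(y-\mu)^2-\sigma^2\}/(2\sigma)$. Regular functionals $T$ and $S$ are *orthogonal* if

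$$\int\psi_T(y;F)\,\psi_S(y;F)\,dF(y)=0\qquad\text{for all }F\in\mathcal F.\tag{2.1}$$

### 2.2 A motivating example

Consider model (1.1), with the shape of $F(\cdot|x)$ unrestricted. Let $\Sigma(x)$ be the covariance matrix of $(\psi_T,\psi_S)$ under $F(\cdot|x)$, assumed nonsingular, and let $\rho(x)$ be the corresponding correlation. A conditional score $\ell$ moves $(m(x),\sigma(x))$ at the rate $v=E\{(\psi_T,\psi_S)^T\ell\,|X=x\}$. By projection, the smallest Fisher information $E(\ell^2|X=x)$ compatible with $v=(v_1,v_2)^T$ is $v^T\Sigma(x)^{-1}v$.

If $m$ is known, then $v_1=0$. If $m$ is unrestricted, we minimize over $v_1$. The information for a change $v_2(\cdot)$ in the dispersion function is therefore, respectively,

$$E\Big[\frac{v_2^2(X)}{\Sigma_{22}(X)\{1-\rho^2(X)\}}\Big]\qquad\text{and}\qquad E\Big[\frac{v_2^2(X)}{\Sigma_{22}(X)}\Big].\tag{2.2}$$

A semiparametric model for $m$ gives a value between these two. They agree for all $v_2$ exactly when $\rho(X)=0$ almost surely. The same holds with the roles of $m$ and $\sigma$ exchanged.

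For the mean and the standard deviation, $\rho^2=\{E(\varepsilon^3|X)\}^2/\{E(\varepsilon^4|X)-1\}$. This equals $1/2$ for exponential errors, so that knowing the mean function doubles the information about the dispersion. For an orthogonal pair it adds nothing.

### 2.3 Construction of the location functional

We move $F$ in the direction $-\psi_{\rm sd}$, which lowers the variance fastest for a given Fisher information. Write $dF_t=w_t\,dF$, and let $\mu_t$ and $\sigma_t^2$ be the mean and variance of $F_t$. We require

$$\partial_t\log w_t(y)=-\tfrac12\{(y-\mu_t)^2-\sigma_t^2\}.\tag{2.3}$$

The logarithm of the weight remains quadratic, so (2.3) reduces to a scalar equation. For an arbitrary distribution $F$ and $t>0$, let $F^{\theta,t}$ be the law proportional to $e^{\theta y-ty^2/2}\,dF(y)$, and let $M_F(\theta,t)$ be its mean. Solve

$$\theta_t=\int_0^tM_F(\theta_u,u)\,du,\qquad \theta_t=o(\sqrt t)\ \text{ as }t\downarrow0.\tag{2.4}$$

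Then $F_t=F^{\theta_t,t}$ satisfies (2.3). We put $F_0=F$ and define

$$c_t=\theta_t/t,\qquad T^*(F)=\lim_{t\to\infty}c_t.\tag{2.5}$$

**Remark 2.1.** The number $\mu_t$ is the Gaussian kernel mean of $F$ around $c_t$ with bandwidth $t^{-1/2}$, and $t\,dc_t/dt=\mu_t-c_t$. Thus $c_t$ follows a local mean while the bandwidth shrinks from infinity to zero. The speed is fixed by (2.3), so there is no tuning parameter.

## 3 Main results

### 3.1 Notations and assumptions

We write $\|\cdot\|$ for the supremum norm, and $\varphi$ and $\Phi$ for the standard normal density and distribution function. Put $\tau=T^*(F)$. The following local condition holds for every $F\in\mathcal F$.

**(A)** On a neighbourhood of $\tau$, $F$ has a positive density that is Hölder continuous with some exponent $\nu\in(0,1]$.

Under (A) we define

$$\gamma_t=\lim_{u\to\infty}\frac1u\exp\Big(\int_t^u\sigma_r^2\,dr\Big),\qquad \psi^*(y)=\int_0^\infty\gamma_t\,(y-\mu_t)\,w_t(y)\,dt\quad(y\ne\tau),\tag{3.1}$$

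and $\psi^*(\tau)=0$.

### 3.2 Results for mean and quantile regression

**Theorem 3.1** *Let $T$ be the mean, or the $p$-th quantile for some $0<p<1$. Then no regular dispersion functional is orthogonal to $T$.*

### 3.3 Results for the standard deviation

We begin with properties of $T^*$ that need neither moments nor a density. In particular they apply to empirical distributions.

**Theorem 3.2** *Let $F$ be any distribution on $\mathbb R$.*

*(i) Equation (2.4) has a unique solution, and the limit (2.5) exists. Moreover, $T^*(F_t)=T^*(F)$ for all $t$, and $T^*(F_{aY+b})=aT^*(F_Y)+b$ for all $a\neq0$ and $b\in\mathbb R$.*

*(ii) We have $|T^*(F)-\mu_t|\le8\sigma_t$ for all $t>0$, and also for $t=0$ if $F$ has a finite variance.*

*(iii) If $I$ is an interval of length $|I|$ with $F(I)=p>1/2$, then*

$$\operatorname{dist}(T^*(F),I)\le 9|I|/\sqrt{2p-1}.$$

**Remark 3.1.** By (iii), $T^*((1-\epsilon)F+\epsilon G)$ is bounded in $G$ for each $\epsilon<1/2$. The breakdown point is therefore $1/2$, the largest value possible under translation equivariance. Part (ii) bounds the error made by stopping (2.4) at a finite time.

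Next comes a first order expansion, of the same kind as for the median.

**Theorem 3.3** *Assume (A). Then $\psi^*$ is well defined and bounded, and $\int\psi^*dF=0$. There is a constant $C$ with the following properties. For every distribution $G$, with $H=G-F$, we have $|\int\psi^*dG|\le C\|H\|$. For every sufficiently small fixed $\eta>0$, as $\|H\|\to0$,*

$$\Big|T^*(G)-T^*(F)-\int\psi^*dG\Big|\le C\sup_{|y-\tau|\le\eta}|H(y)-H(\tau)|+C\eta^\nu\|H\|+o(\|H\|).\tag{3.2}$$

We can now state the main result.

**Theorem 3.4** *The functional $T^*$ is regular on $\mathcal F$, has influence function $\psi^*$, and is orthogonal to the standard deviation. It is the only regular location functional that is orthogonal to the standard deviation.*

For the sampling consequences, write $\operatorname{sd}(F)$ for the standard deviation and

$$\Omega(F)=\operatorname{diag}\Big(\int\psi^{*2}dF,\ \int\psi_{\rm sd}^2\,dF\Big).$$

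**Theorem 3.5** *(i) Let $\hat F_n$ be the empirical distribution of $n$ independent observations from a law $F$ that satisfies (A) and has a finite fourth moment. Then*

$$\sqrt n\,\big(T^*(\hat F_n)-T^*(F),\ \operatorname{sd}(\hat F_n)-\operatorname{sd}(F)\big)\xrightarrow{d}N(0,\Omega(F)).$$

*(ii) Let $(X_i,Y_i)$, $i\le n$, be independent observations from (1.1) with $(T,S)=(T^*,\operatorname{sd})$ and $X\in\mathbb R^d$. Fix $x$, and assume that $X$ has a density $f_X$ that is continuous and positive at $x$. Assume also that $F(\cdot|x)\in\mathcal F$ and that*

$$\int(1+y^4)\,|dF(y|x')-dF(y|x)|=O(|x'-x|)\qquad\text{as }x'\to x.$$

*Obtain $\hat m(x)$ and $\hat\sigma(x)$ by applying $T^*$ and $\operatorname{sd}$ to the responses whose covariates lie in the cube of side $b_n$ centred at $x$. If $nb_n^d\to\infty$ and $nb_n^{d+2}\to0$, then*

$$\{nb_n^df_X(x)\}^{1/2}\big(\hat m(x)-m(x),\ \hat\sigma(x)-\sigma(x)\big)\xrightarrow{d}N\big(0,\Omega(F(\cdot|x))\big).$$

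### 3.4 Results for vector responses

The class $\mathcal F$ and conditions (R1)–(R2) carry over to $\mathbb R^k$, with $y^4$ replaced by $|y|^4$.

**Theorem 3.6** *Let $k\ge2$. There is no regular affine equivariant location functional on $\mathbb R^k$ whose components are orthogonal to all entries of the covariance matrix.*

## 4 Examples

### 4.1 Normal errors

Let $F=\Phi$. Then $\mu_t=0$, $\sigma_t^2=\gamma_t=(1+t)^{-1}$ and $w_t(y)=(1+t)^{1/2}e^{-ty^2/2}$. Hence

$$\psi^*(y)=y\int_0^\infty(1+t)^{-1/2}e^{-ty^2/2}\,dt=2\operatorname{sign}(y)\,\frac{1-\Phi(|y|)}{\varphi(y)}.\tag{4.1}$$

The influence function is twice the signed Mills ratio. It jumps at the origin and decays like $2/y$. The asymptotic variance is

$$\int_0^\infty\!\!\int_0^\infty\frac{du\,dt}{\{(1+t)(1+u)(1+t+u)^3\}^{1/2}}=\int_0^\infty\frac{2\{1-(1+t)^{-1/2}\}}{t\,(1+t)^{1/2}}\,dt=4\log2.$$

The efficiency is thus about 36%, against 64% for the median. By uniqueness, this is the exact price of orthogonality to the standard deviation.

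Bickel and Lehmann (1975) require a measure of location to respect the stochastic order. This forces a nondecreasing influence function, whereas (4.1) decreases on $(0,\infty)$. So no regular measure of location in their sense is orthogonal to the standard deviation.

### 4.2 Slightly skewed errors

Take a path through $\Phi$ with score $(y^3-3y)/6$. To first order, it keeps the mean and variance fixed and produces skewness $\epsilon$. The median is $-\epsilon/6+o(\epsilon)$, while (4.1) gives

$$T^*(F_\epsilon)=\frac\epsilon2\int_0^\infty\{(1+t)^{-3}-(1+t)^{-2}\}\,dt+o(\epsilon)=-\frac\epsilon4+o(\epsilon).$$

So $T^*$ lies beyond the median, on the side away from the mean.

## 5 Discussion

Replacing the mean by $T^*$ leaves the variance function, and any semiparametric model for it, unchanged. Under asymmetry it does change the regression function. A partially linear or single-index model for the conditional $T^*$ is therefore a different assumption from the same model for the conditional mean. We have treated local estimators, and have not constructed efficient estimators of the coefficients in such models.

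Theorem 3.1 shows that the mean and median absolute deviations are not orthogonal to the median. We do not know whether they are orthogonal to some other location functional. Their gradient curves do not reduce to a scalar equation in the way that (2.3) does. It is also open whether another orthogonal pair has a higher efficiency at the normal law.

## Appendix: Proofs

A dot denotes differentiation with respect to the time variable in use. The constant $C$ may change from line to line.

**Proof of Theorem 3.1.** Suppose that $S$ is orthogonal to $T$. Let $(F_t)_{t\in\mathbb R}$ be a curve in $\mathcal F$ whose score at each $t$, in both directions, is proportional to $\psi_T(\cdot;F_t)$. By (R2) and (2.1), $S(F_t)$ has derivative zero, and so is constant.

For the mean, let $F_t$ have density proportional to $e^{ty-y^2/2}$ for $y\le0$ and to $e^{ty-y^2/8}$ for $y>0$, with a common normalizing constant. The score is $y$ minus its mean. After translation, $F_t$ converges in the sense of (R1) to $N(0,1)$ as $t\to-\infty$, and to $N(0,4)$ as $t\to\infty$. Hence $S(\Phi)=2S(\Phi)$, which contradicts $S>0$.

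For the $p$-th quantile, let $L(z)=pe^{(1-p)z}$ for $z\le0$ and $L(z)=1-(1-p)e^{-pz}$ for $z>0$. Then $L\in\mathcal F$. Choose a smooth $\kappa$ with $\kappa'>0$, such that $\kappa(y)=y$ for $y\le-1$ and $\kappa(y)=y/2$ for $y\ge1$. Put $F_t(y)=L(\kappa(y)-t)$. Its $p$-th quantile is $\kappa^{-1}(t)$, and its score $p-I\{y\le\kappa^{-1}(t)\}$ is proportional to $\psi_T$. After translation, the two limits are $L$ and $L(\cdot/2)$. Hence $S(L)=2S(L)$, again a contradiction. ∎

**Lemma A.1** *For every $F$, equation (2.4) has a unique solution. For fixed $t>0$, put*

$$\psi_t(y)=\frac1t\int_0^t\exp\Big(\int_u^t\sigma_r^2\,dr\Big)(y-\mu_u)\,w_u(y)\,du.$$

*Then $\int\psi_t\,dF=0$, and $|\int\psi_t\,dG|\le C_t\|G-F\|$ for all distributions $G$. As $\|G-F\|\to0$,*

$$c_t(G)-c_t(F)=\int\psi_t\,dG+o(\|G-F\|).$$

**Proof.** For $|z|\le1$, let

$$A_u(z;G)=\int e^{z\sqrt u\,y-uy^2/2}\,dG(y),\qquad N_u=\partial_z\log A_u.$$

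The functions $v\mapsto v^je^{zv-v^2/2}$ have total variation bounded uniformly in $z$. Integration by parts therefore extends $A_u$ linearly to all bounded measurable $G$, and gives

$$|\partial_z^jA_u(z;G)-\partial_z^jA_u(z;F)|\le C_j\|G-F\|\qquad\text{for all }u>0.$$

By bounded convergence, $A_u(z;F)\to1$ and $\partial_z^jA_u(z;F)\to0$ for $j\ge1$ as $u\downarrow0$, uniformly in $z$. So there is $t_0>0$ such that $A_u\ge1/2$, $|N_u|\le1/4$ and $|\partial_zN_u|\le1/4$, for all $u\le t_0$ and all $G$ near $F$.

In terms of $z_t=\theta_t/\sqrt t$, equation (2.4) for $G$ reads

$$z_t=t^{-1/2}\int_0^tu^{-1/2}N_u(z_u;G)\,du.$$

The right side maps the unit ball of bounded continuous functions on $(0,t_0]$ into the ball of radius $1/2$, and is a contraction with constant $1/2$. If $G$ is a distribution, then $N_u\to0$ uniformly as $u\downarrow0$, so the fixed point satisfies $z_t\to0$. The argument also applies on shorter intervals, which gives uniqueness near zero. The second derivatives of $N_u$ in $(z,G)$ are uniformly bounded. By the implicit function theorem, the fixed point is Fréchet differentiable in $G$.

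For $t\ge t_0$ we have an ordinary differential equation with smooth coefficients. Its solution does not explode. Indeed, choose $B$ with $F([-B,B])\ge1/2$ and put $c=\theta/t$. By Jensen's inequality,

$$\exp\Big\{\frac t2\int(y-c)^2dF^{\theta,t}\Big\}\le\Big\{\int e^{-t(y-c)^2/2}dF\Big\}^{-1}\le2e^{t(|c|+B)^2/2},$$

so $M_F$ grows at most linearly in $\theta$. Uniqueness and differentiability in $G$ therefore extend to every $t$.

The derivative $\zeta_t$ of $\theta_t$ in the direction $H=G-F$ solves

$$\zeta_t=\int_0^t\Big\{\sigma_u^2\zeta_u+\int(y-\mu_u)w_u(y)\,dH(y)\Big\}du.$$

For $u\le t_0$ we have $w_u(y)\le Ce^{-uy^2/4}$ and $|\mu_u|\le u^{-1/2}$. Hence $\sigma_u^2$ is integrable at zero, and $|(y-\mu_u)w_u(y)|\le Cu^{-1/2}$. Solving the linear equation and applying Fubini's theorem gives $\zeta_t/t=\int\psi_t\,dH$. Finally, $\int(y-\mu_u)w_u\,dF=0$ for each $u$, so $\int\psi_t\,dF=0$. ∎

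**Proof of Theorem 3.2.** The case of a point mass is trivial, so assume $\sigma_t>0$. Let $E_t$ denote expectation under $F_t$, which has all moments for $t>0$. Put $Z=(Y-\mu_t)/\sigma_t$ and $\Delta_t^2=E_t(Z^2-1)^2$. By (2.3),

$$\dot\mu_t=-\tfrac12\sigma_t^3E_t\{Z(Z^2-1)\},\qquad \dot\sigma_t=-\tfrac14\sigma_t^3\Delta_t^2.\tag{A.1}$$

Near a symmetric two-point law, $\dot\mu_t$ is not controlled by $\dot\sigma_t$. We therefore correct the mean. Let $q(z)=-2z/(1+z^2)$, for which

$$|q(z)|\le1,\quad|z+q(z)|\le\tfrac12|z^2-1|,\quad|q'(z)|\le2|z^2-1|,\quad|q(z)-zq'(z)|\le2.$$

Put $\Lambda_t=\mu_t+\sigma_tE_tq(Z)$. Then

$$\dot\Lambda_t=-\tfrac12\sigma_t^3E_t[\{Z+q(Z)\}(Z^2-1)]-\dot\mu_tE_tq'(Z)+\dot\sigma_tE_t\{q(Z)-Zq'(Z)\}.$$

Since $|\dot\mu_t|\le\sigma_t^3\Delta_t/2$, the three terms are bounded by $|\dot\sigma_t|$, $4|\dot\sigma_t|$ and $2|\dot\sigma_t|$. As $\sigma_t$ is nonincreasing, $\Lambda_t$ has a limit $\Lambda_\infty$, and $|\Lambda_\infty-\Lambda_t|\le7\sigma_t$.

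Since $E_tZ=0$, we have $|\Lambda_t-\mu_t|\le\sigma_t\min(1,\Delta_t/2)$. Consequently

$$(\Lambda_t-\mu_t)^4\le\tfrac14\sigma_t^4\Delta_t^2=-\sigma_t\dot\sigma_t,$$

which is integrable on $[1,\infty)$. It follows that $c_t=t^{-1}\int_0^t\mu_u\,du\to\Lambda_\infty$, and that $|\Lambda_\infty-\mu_t|\le8\sigma_t$. As $t\downarrow0$, $w_t\to1$ boundedly, which gives the case $t=0$. This proves (ii) and the existence of the limit.

The solution of (2.4) for $F_t$ is $u\mapsto\theta_{t+u}-\theta_t$. The solution for $F_{aY+b}$ is $u\mapsto\theta_{a^2u}/a+bu$. Both facts follow by substitution and uniqueness, and they complete (i).

For (iii) we may assume $|I|>0$, by enlarging $I$ and passing to the limit. Let $p_t=F_t(I)$ and $B=|I|/\sqrt{2p-1}$. By the Cauchy–Schwarz inequality,

$$p_t\{E_t(Y|Y\in I)-\mu_t\}^2\le(1-p_t)\sigma_t^2.$$

The conditional variance on $I$ is at most $|I|^2/4$. So (2.3) gives

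$$\dot p_t=\tfrac12p_t\big[\sigma_t^2-E_t\{(Y-\mu_t)^2|Y\in I\}\big]\ge\tfrac12\{(2p_t-1)\sigma_t^2-|I|^2/4\}.$$

Choose $t_1>0$ so small that $2p_{t_1}-1>(2p-1)/2$. After $t_1$, and as long as $\sigma_t>B$, the mass $p_t$ increases at rate at least $|I|^2/8$. There is therefore a time $t$ at which $\sigma_t\le B$ and $p_t>1/2$. Then $I$ contains a median of $F_t$, so $\operatorname{dist}(\mu_t,I)\le\sigma_t\le B$. Now apply (ii). ∎

**Proof of Theorem 3.3.** By translation, take $\tau=0$. We change time to $s=h^2=1/t$ and write $c(s)=c_{1/s}$. Let $f_s$ be the density of $F*N(0,s)$, and let $\lambda_s=\log f_s$. Primes denote derivatives in the space variable. Differentiation under the integral gives Tweedie's formulas and the equation for $c$:

$$\mu_t=c+s\lambda_s'(c),\qquad \sigma_t^2=s+s^2\lambda_s''(c),\qquad \frac{dc}{ds}=-\lambda_s'(c).\tag{A.2}$$

These identities hold for every distribution.

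*Step 1: the curve started at $F$.* By (A), for $h$ and $|y|$ sufficiently small,

$$C^{-1}\le f_s(y)\le C,\qquad|f_s^{(j)}(y)|+|\lambda_s^{(j)}(y)|\le Ch^{\nu-j}\quad(j=1,2).\tag{A.3}$$

Here we use that derivatives of the Gaussian kernel integrate to zero, and that the mass outside the neighbourhood in (A) contributes an exponentially small term.

Since $c(s)\to0$, (A.2) and (A.3) give $|c(s)|\le Ch^{1+\nu}$, which is at most $h$ for small $h$. They also give $\mu_t\to0$ and $\sigma_t^2=t^{-1}+O(t^{-1-\nu/2})$. Thus $\gamma_t\in(0,\infty)$ and $t\gamma_t\to1$. Moreover,

$$w_t(y)=\frac{\varphi((y-c)/h)}{h\,f_s(c)},\tag{A.4}$$

so the integral in (3.1) converges absolutely for $y\ne0$. Because

$$\psi_t(y)=\frac1{t\gamma_t}\int_0^t\gamma_u(y-\mu_u)w_u(y)\,du,$$

we have $\psi_t(y)\to\psi^*(y)$ for $y\neq0$.

*Step 2: comparison of two curves.* Let $G\neq F$, let $\tilde c(s)$ be its curve, and put $D(h)=\tilde c(h^2)-c(h^2)$. For $\delta>0$, define

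$$\omega=\sup_y\frac{|H(y)-H(0)|}{1+|y|/\delta}.$$

We claim that there are positive constants $\delta_0,\epsilon_0,C_1,C$, depending only on $F$, with the following property. If $\delta\le\delta_0$ and $\omega+|D(\delta)|\le\epsilon_0\delta$, then

$$|D(h)-D(\delta)|\le C\{\omega+\delta^\nu|D(\delta)|\}\qquad(C_1\omega\le h\le\delta),\tag{A.5}$$

$$|T^*(G)-T^*(F)-D(\delta)|\le C\{\omega+\delta^\nu|D(\delta)|\}.\tag{A.6}$$

Let $K_s$ be the convolution of $H-H(0)$ with the $N(0,s)$ density. Then $G*N(0,s)$ has density $f_s+K_s'$. For $h\le\delta$ and $|y|\le2\delta$,

$$|K_s^{(j)}(y)|\le C\omega h^{-j}\qquad(0\le j\le3).$$

Choose $C_1$ so that $|K_s'|\le f_s/2$ when $h\ge h_*=C_1\omega$, and take $\epsilon_0<1/C_1$. We follow $\tilde c$ as $h$ decreases from $\delta$ to $h_*$, for as long as $|\tilde c|\le2\delta$. By (A.2),

$$\frac{d\tilde c}{ds}=-\frac{f_s'+K_s''}{f_s+K_s'}(\tilde c),\qquad\Big|\frac{d\tilde c}{ds}\Big|\le C(h^{\nu-1}+\omega h^{-2}).\tag{A.7}$$

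Integrating this bound directly would lose a logarithmic factor. To avoid that, put $Q_s=K_s/f_s$. Both $K_s$ and $f_s$ solve the heat equation $\partial_su=u''/2$. With (A.7), this gives

$$\frac d{ds}\{\tilde c+2Q_s(\tilde c)\}=-\lambda_s'-\frac{K_sf_s''}{f_s^2}+\Big(2Q_s'-\frac{K_s'}{f_s}\Big)\frac{d\tilde c}{ds},$$

where the right side is evaluated at $\tilde c$. The term $K_s''/f_s$ has cancelled. Subtract the equation for $c$ and use (A.3) to get

$$\Big|\frac d{ds}\{D+2Q_s(\tilde c)\}\Big|\le C\{(|D|+\omega)h^{\nu-2}+\omega^2h^{-3}\}.$$

Now integrate, with $ds=2h\,dh$. Since $|Q_s|\le C\omega$ and $\omega^2/h_*=\omega/C_1$, we obtain

$$\sup_h|D(h)-D(\delta)|\le C\omega+C\delta^\nu\sup_h|D(h)|.$$

For small $\delta_0$, this implies the bound in (A.5). For small $\epsilon_0$, that bound gives $|\tilde c|\le\delta+|D|<2\delta$. So the curve stays in the region considered down to $h_*$, and (A.5) is proved.

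At $h=h_*$, apply (A.2) to $G$. By (A.7) and the bound on $K_s'''$, the tilted law has mean within $Ch_*$ of $\tilde c$ and variance at most $Ch_*^2$. Theorem 3.2(ii) then gives $|T^*(G)-\tilde c(h_*^2)|\le C\omega$. As $|c(h_*^2)|\le h_*$, (A.6) follows from (A.5).

*Step 3: the derivative.* For any $G$, apply (A.5) to $F+\epsilon H$, divide by $\epsilon$ and let $\epsilon\downarrow0$. Lemma A.1 gives, for all $t\ge t_\delta=\delta^{-2}$,

$$\Big|\int(\psi_t-\psi_{t_\delta})\,dG\Big|\le C\Big\{\omega+\delta^\nu\Big|\int\psi_{t_\delta}\,dG\Big|\Big\}.\tag{A.8}$$

Take $\delta=\delta_0$ and use $\omega\le2\|H\|$. This shows that $|\int\psi_t\,dG|\le C\|H\|$ uniformly in $t\ge t_{\delta_0}$. Taking point masses for $G$ shows that these $\psi_t$ are uniformly bounded. Hence $\psi^*$ is bounded and has mean zero. By bounded convergence,

$$\limsup_{t\to\infty}\Big|\int(\psi_t-\psi^*)\,dG\Big|\le CG(\{0\})\le C\omega.$$

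In particular $|\int\psi^*dG|\le C\|H\|$.

Combine the last display with (A.6), (A.8) and Lemma A.1. For fixed $\delta\le\delta_0$, the left side of (3.2) is at most $C(\omega+\delta^\nu\|H\|)+o(\|H\|)$. With $\delta=\eta^2$ we have

$$\omega\le\sup_{|y|\le\eta}|H(y)-H(0)|+2\eta\|H\|,$$

and (3.2) follows. ∎

**Proof of Theorem 3.4.** Let $F$ satisfy (A) and have a finite fourth moment. By Theorem 3.3, $|T^*(G)-T^*(F)|\le C\|G-F\|$ for $G$ near $F$, which gives (R1).

Suppose that $dF_\epsilon/dF=1+\epsilon\ell+o(\epsilon)$ in $L^2(F)$. Then $(F_\epsilon-F)/\epsilon$ converges uniformly to $y\mapsto\int_{-\infty}^y\ell\,dF$, which is continuous at $\tau$. Letting $\epsilon\downarrow0$ and then $\eta\downarrow0$ in (3.2) gives

$$T^*(F_\epsilon)=T^*(F)+\epsilon\int\psi^*\ell\,dF+o(\epsilon).$$

This is (R2).

For small $t$, (2.3) gives $|\partial_tw_t(y)|\le C(1+y^2)$. By dominated convergence, the curve $(F_t)$ has score $-\sigma_0\psi_{\rm sd}$ at $t=0$. Since $T^*(F_t)$ is constant,

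$$\int\psi^*\psi_{\rm sd}\,dF=0.\tag{A.9}$$

Conversely, let $T$ be regular and orthogonal to the standard deviation, and let $F\in\mathcal F$ have density $f$. Then $F_t\in\mathcal F$ for all $t$. At each $t>0$ the curve is a path in both directions, with scores $\mp\sigma_t\psi_{\rm sd}(\cdot;F_t)$; the Gaussian factor in $w_t$ provides the required domination. So $T(F_t)$ has derivative zero for $t>0$, and it is continuous at $t=0$.

Let $F_t^\circ$ be the law of $\sqrt t\,(Y-c_t)$ under $F_t$. By equivariance,

$$T(F)=T(F_t)=c_t+t^{-1/2}\,T(F_t^\circ).$$

By (A.4), $F_t^\circ$ has density $\varphi(v)f(c_t+hv)/f_s(c_t)$. This converges to $\varphi$ in the norm of (R1). Indeed, dominated convergence applies on $|hv|\le1$, and the remaining part is $O(h^{-5}e^{-1/(2h^2)})$. Thus $T(F_t^\circ)\to T(\Phi)$, and $T(F)=\lim c_t=T^*(F)$. ∎

**Proof of Theorem 3.5.** We may write $\sqrt n(\hat F_n-F)=\alpha_n\circ F$, where $\alpha_n$ is the uniform empirical process. This process is bounded and asymptotically equicontinuous in probability, and $F$ is continuous at $\tau$. So (3.2) gives

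$$T^*(\hat F_n)-T^*(F)=n^{-1}\sum_{i=1}^n\psi^*(Y_i)+o_P(n^{-1/2}).$$

The standard deviation has the analogous expansion with $\psi_{\rm sd}$. Part (i) follows from the central limit theorem and (A.9).

For (ii), write $F=F(\cdot|x)$, and let $N$ be the number of covariates in the cube. Then $N/\{nb_n^df_X(x)\}\to1$ in probability. Given $N$, the retained responses are independent with a common law $\bar F_n$, which satisfies

$$\int(1+y^4)\,|d\bar F_n-dF|=O(b_n)=o\{(nb_n^d)^{-1/2}\}.$$

Their empirical distribution $\hat F$ therefore satisfies $\sqrt N(\hat F-F)=\alpha_N\circ\bar F_n+o_P(1)$ uniformly, and (3.2) applies as before. The last display also shows that the bias is negligible and that the fourth moments are uniformly integrable. The Lindeberg theorem for $(\psi^*(Y),Y,Y^2)$ and the delta method finish the proof. ∎

**Proof of Theorem 3.6.** Suppose that $T$ is such a functional. Let $F$ be a finite mixture of nondegenerate normal laws on $\mathbb R^k$, with density $f$. Reweight $F$ by $w_t(y_1)$, where $w_t$ belongs to the first marginal. The score of this curve is proportional to the influence function of $\operatorname{Var}(Y_1)$, so $T$ is constant along it.

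Under the reweighted law, the density of $(\sqrt t(Y_1-c_t),Y_2,\dots,Y_k)$ converges in the norm of (R1), by dominated convergence. The limit is proportional to $\varphi(v)f(\tau,y_2,\dots,y_k)$, where $\tau=T^*(F_{Y_1})$. As in the proof of Theorem 3.4, the first component of $T(F)$ equals $\tau$. By affine equivariance,

$$u^TT(F)=T^*(F_{u^TY})\qquad\text{for every }u\neq0.$$

The left side is linear in $u$. Hence $T^*$ is additive over sums of independent variables whose laws are finite normal mixtures. Let $U$ have such a law, and apply Theorem 3.2(ii) to a sum of $N$ independent copies. This gives

$$N\,|T^*(F_U)-EU|\le8\{N\operatorname{Var}(U)\}^{1/2}\qquad\text{for all }N.$$

So $T^*$ equals the mean on all finite normal mixtures. This class is preserved by (2.3), and $T^*$ is constant along the resulting curve. By (A.1), the mean is not constant if the third central moment is nonzero. This is a contradiction. ∎
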